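# Round-Robin Fairness in WDM Optical Cross-connects

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sessions that share an output fiber of an optical cross-connect can be served in round-robin order. If earlier grants may be rearranged, this gives a lexicographically optimal allocation in every slot. We ask how close the long-run rates can come to the max-min fair shares when the requests and the cyclic order are fixed and the starting point advances by one session per slot. For $n$ sessions and arbitrary conversion rules, we construct in polynomial time an order that puts every rate within $12/\sqrt n$ channels per slot of its fair share. The exponent is optimal. On some request graphs in which each session reaches at most two wavelengths, every order leaves a session short by $n^{-1/2-o(1)}$. For single-channel sessions without conversion, the worst-case error of the best order is $n^{-4/5}$, up to logarithmic factors.

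## I. INTRODUCTION

An optical cross-connect (OXC) in a wavelength-division multiplexed (WDM) network assigns incoming channels to outgoing wavelengths. Limited-range converters allow each channel only some of these wavelengths. Mohanty and Bhuyan [1] group the channels into sessions. They observe that a max-min fair allocation of whole channels need not exist, and they adopt lexicographic optimality (LEX) instead. They solve LEX by round robin under full conversion, and turn to flows and augmenting paths under limited conversion.

LEX has to break ties. If the requests persist and ties are always broken in the same way, the same sessions lose in every slot. The usual hardware remedy is to arrange the sessions in a ring and rotate the pointer that marks the first session served. Under full conversion and equal demands, symmetry makes every ring exactly fair. Under limited conversion the ring matters, and a poor one can nearly starve a session. This raises a question that does not seem to have been asked: *how fair is the best ring?*

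We assume that channels have equal weight and that all sessions are directed at one output. The requests and the ring do not change, and the pointer advances by one position per slot. The number of input fibers is not bounded.

**Our Contributions** We measure a ring by the largest difference between a session's long-run rate and its max-min fair share.

1. Every request graph with $n$ sessions has a ring of error at most $12/\sqrt n$, computable in polynomial time (Theorem 4.1).
2. For all large $n$, some request graph forces a shortfall of $n^{-1/2}2^{-O(\sqrt{\log n})}$ on every ring. This happens with single-channel sessions of conversion degree at most two. It also happens with no conversion and at most two channels per session (Theorem 5.2).
3. For single-channel sessions without conversion, the worst-case error of the best ring is $O(n^{-4/5}\log^{2/5}n)$ and $\Omega(n^{-4/5}\log^{-1/5}n)$ (Theorems 6.1 and 6.2).

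Thus aggregating just two channels into a session changes the exponent from $4/5$ to $1/2$.

## II. BACKGROUND, NOTATION AND PRELIMINARIES

Max-min fairness of divisible flows goes back to Megiddo [2] and Fujishige [3], and Hahne [4] related it to round robin in packet networks. Greedy allocation is known to solve the discrete problem in a single slot [5]. Yankee Swap [6] is a round-robin form of this method.

The closest earlier work concerns cyclic orderings of matroids. Kajitani, Ueno and Miyano [7] conjectured that every uniformly dense matroid has a cyclic order in which all intervals of length equal to the rank are bases. For single-channel sessions, this asks for a ring of error zero when all fair shares are equal. It has been proved when size and rank are coprime [8] and for several special classes (see [9]). We allow unequal shares and ask for the size of the unavoidable error.

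Van den Heuvel and Thomassé [8] also represent any feasible weights by arcs on a circle, so that the arcs through each point form an independent set. We borrow this representation. Their theorem does not control how the arcs' starting points are spread, which is what determines the quality of a ring. Laying arcs end to end, as we do in Section IV, is McNaughton's wrap-around rule [10].

The case studied in Section VI is a worst-case version of response time variability [11], where one minimizes the variance of the distances between equal symbols in a cyclic word. Our lower bound there uses the mean-square method of Roth [12].

### A. OXC Model

As in [1], the bipartite *request graph* joins each incoming channel to the outgoing wavelengths it may use. Sessions $1,\dots,n$ partition the channels. An integer vector $b$ is *feasible* if some matching covers exactly $b_i$ channels of each session $i$. For a set $U$ of sessions, put $b(U)=\sum_{i\in U}b_i$, and let $r(U)$ be the size of a maximum matching of their channels.

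The associated flow network has unit-capacity arcs from each session to its channels, from each channel to its wavelengths, and from each wavelength to a sink. The function $r$ is submodular. Nonnegative supplies $x$ at the sessions can be routed to the sink exactly when $x(U)\le r(U)$ for all $U$ [2]. The feasible vectors are the integer points of this polymatroid.

### B. Fairness notions

*Definition 2.1:* A feasible vector is *LEX* if its entries, sorted in ascending order, form the lexicographically largest possible list.

*Definition 2.2:* The vector $x$ of *fair shares* is defined in the same way among all routable real vectors. A *level set* is a set of the form $\{i:x_i\le\lambda\}$.

The vector $x$ is unique, max-min fair, rational and computable in polynomial time. It satisfies $x(U)=r(U)$ for every level set $U$ [2], [3].

## III. ROUND ROBIN ON REQUEST GRAPHS

A *ring* is an $n$-periodic map $\sigma$ from the integers to the sessions that lists each session once per period. We call the integer $u$ a *visit* to session $\sigma(u)$. The $i$th unit vector is $\mathbf 1_i$.

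**Algorithm 1** Round robin in slot $p$

1. Set $b=0$.
2. For $u=p,p+1,\dots$, if $b+\mathbf 1_{\sigma(u)}$ is feasible, *grant* the visit and add $\mathbf 1_{\sigma(u)}$ to $b$. Otherwise *refuse* it.
3. Stop after $n$ consecutive refusals, since all later visits would also be refused.

Each test is one augmenting-path search in the flow network. Call a set of visits *independent* if its vector of counts is feasible. By the augmentation property of polymatroids, these sets form a matroid. Algorithm 1 is its greedy algorithm, so it grants $u$ exactly when $u$ is not spanned by $p,\dots,u-1$. The following fact is known [5], [6].

*Fact 3.1:* Algorithm 1 returns a LEX vector.

*Proof:* After $k$ full rounds, the granted visits form a largest independent subset of those rounds. Hence the output maximizes $\sum_i\min(b_i,k)$ for every $k$. A lexicographically larger vector would increase this sum for some $k$. ■

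*Lemma 3.2:* Each session $i$ has an integer $f_i\ge0$ such that a visit $u\ge p$ to $i$ is granted in slot $p$ exactly when $u-p<f_i$. The long-run rate of $i$ is $f_i/n$.

*Proof:* The span of $p,\dots,u-1$ grows as $p$ decreases, which gives the threshold. By periodicity it depends only on $\sigma(u)$. In $n$ consecutive slots, each lag $u-p\ge0$ occurs exactly once for session $i$. ■

For single-channel sessions, the $f_i$ are the throws of the juggling pattern that Knutson, Lam and Speyer [13] attach to an ordered vector configuration, up to reversal of the order.

*Definition 3.3:* The *error* of a ring is $\max_i|f_i/n-x_i|$. Its *shortfall* is $\max_i(x_i-f_i/n)$.

*Example:* Take single-channel sessions and no conversion. The $\mu$ sessions that request one wavelength form a *group*, and each has share $1/\mu$. Here $f_i$ is the distance to $i$ from the previous visit to its group. If a group of two occupies adjacent positions, one member has rate $1/n$ instead of $1/2$. With groups of sizes $1,2,3$, no ring has error zero. The triple would have to fill one parity class of the six positions, while the pair would need one position of each parity.

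### A. From points on a circle to rings

A $1$-periodic multiset of reals with $s$ points per period has *discrepancy at most $D$* if every interval of length $t$ contains between $st-D$ and $st+D$ points. An evenly spaced grid has discrepancy at most $1$, and these bounds add under unions.

Give session $i$ the points $\varphi_i+\mathbb Z$. List all points in nondecreasing order as $(t_u)_{u\in\mathbb Z}$, breaking ties by session number. This defines the *sorted ring*. If the points have discrepancy at most $D$, counting them in $[t_p,t_u]$ and in $(t_p,t_u)$ gives

$$|u-p-n(t_u-t_p)|\le D\qquad(p\le u).\tag{1}$$

*Lemma 3.4:* Let the points have discrepancy at most $D$, and let lengths $\ell_i\ge0$ satisfy $|\ell_i-x_i|\le\delta$. Let $b_i(\tau)$ be the number of points of session $i$ in $(\tau-\ell_i,\tau]$. Suppose that for every $\tau$ the vector $b(\tau)$ is feasible and has sum $r(U)$ on every level set $U$. Then the sorted ring has error at most $\delta+(D+1)/n$.

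*Proof:* Consider a visit $u$ to session $i$ in slot $p$.

Suppose first that $u-p+D<n(x_i-\delta)$. By (1), $t_u-t_p<x_i-\delta$. Let $U=\{k:x_k<x_i\}$ and $b=b(t_u)$, and let $a$ be the allocation just before the visit. Every $k\notin U$ has $\ell_k\ge x_i-\delta$, so $a+\mathbf 1_i\le b$ outside $U$. For every set $W$,

$$\begin{aligned}(a+\mathbf 1_i)(W)&\le r(W\cap U)+b(W\setminus U)\\&\le r(W\cap U)+r(W\cup U)-r(U)\le r(W).\end{aligned}$$

The visit is therefore granted. Hence $f_i\ge n(x_i-\delta)-D$.

Suppose next that $u-p-D>n(x_i+\delta)$. By (1) there is $\tau<t_u$ with $\tau-x_i-\delta\ge t_p$. Let $U=\{k:x_k\le x_i\}$. The points that $b(\tau)$ counts for sessions in $U$ lie strictly between $t_p$ and $t_u$. They form an independent set of $r(U)$ visits to $U$, so they span $u$. The visit is refused, and hence $f_i\le n(x_i+\delta)+D+1$. ■

### B. Padding with pairs

Both lower bounds use the following device. To *pad* an instance with $s\le n$ sessions, add $\lfloor(n-s)/2\rfloor$ groups of two single-channel sessions, each group on a new wavelength. If $n-s$ is odd, add one more session on a wavelength of its own. The original shares do not change.

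*Lemma 3.5:* Suppose a ring of the padded instance has shortfall at most $\delta$, and place its positions evenly on a circle. For any two complementary half-open semicircles, the numbers of original sessions in them differ by at most $2\delta n+4$.

*Proof:* By the Example, both distances between the members of a pair are at least $(1/2-\delta)n$. If a pair lies inside one semicircle, its earlier member is therefore among the first $\delta n+1$ positions there. So the numbers of paired sessions in the two semicircles differ by at most $2(\delta n+1)$. The numbers of positions differ by at most one, and at most one added session is unpaired. ■

## IV. NETWORK FLOW APPROACH

*Construction:* Route the fair shares in the flow network. While the arcs with nonintegral flow contain an undirected cycle, push flow around it until one of them becomes integral. The nonintegral arcs then form a forest. We regard isolated vertices as trees.

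All sessions in one tree have the same share. Otherwise a small push along the tree would raise a smaller share at the expense of a larger one, contradicting $x(U)=r(U)$ for a level set $U$.

Consider a tree with $s\ge1$ sessions of share $\rho$, and let $d$ be the denominator of $\rho$ in lowest terms. Flow conservation makes $s\rho$ an integer, so $d$ divides $s$. Root the tree and number its sessions $0,\dots,s-1$ in depth-first order. Split this list into *blocks* of $d$ consecutive sessions.

We will choose offsets $\theta_0,\dots,\theta_s$ such that

$$\theta_s=\theta_0,\qquad \max_i\theta_i-\min_i\theta_i<1/d,\tag{2}$$

and put

$$\varphi_i=i\rho+\theta_i,\qquad \ell_i=\varphi_{i+1}-\varphi_i .$$

Here $\varphi_s$ serves only to define $\ell_{s-1}$. The lengths are nonnegative, because either $\rho\ge1/d$ or the tree is a single session of share zero.

Let $n_d$ be the number of sessions, over all trees, whose shares have denominator $d$. They form $n_d/d$ blocks.

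- If $dn_d<\sqrt n$, set all their offsets to zero.
- Otherwise label these blocks $0,\dots,n_d/d-1$, giving each tree an interval of labels. Within a tree, assign every second label in ascending order and then the remaining labels in descending order. Cyclically consecutive blocks then have labels differing by at most $2$. The first session of a block with label $j$ gets offset $j/n_d$. Put $\theta_s=\theta_0$ and interpolate the other offsets linearly.

In both cases (2) holds. With zero offsets, all blocks of denominator $d$ occupy the same $d$ points of the circle. The offsets spread such piles whenever this can be done with only a small change in each length.

**Theorem 4.1:** For every request graph with $n$ sessions, the sorted ring of this construction has error at most $12/\sqrt n$. It is computable in polynomial time.

*Proof:* We verify the hypotheses of Lemma 3.4. Within a tree, $b_i(\tau)$ equals the number of points of $\tau+\mathbb Z$ in $[\varphi_i,\varphi_{i+1})$. Its sum over the tree is exactly $s\rho$. Each level set consists of the sessions of some trees, so $b(\tau)$ has the required sum on it.

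Consider a tree arc with $k$ sessions below it. By conservation, $k\rho$ is not an integer, so it is at distance at least $1/d$ from every integer. These sessions are consecutive, and their intervals join into one interval. By (2), its length differs from $k\rho$ by less than $1/d$. Hence the sum of $b(\tau)$ over them is $\lfloor k\rho\rfloor$ or $\lceil k\rho\rceil$.

Now replace the supplies $x$ by $b(\tau)$ and restore conservation using only tree arcs. The flow on each tree arc changes by less than $1$ and becomes an integer, so it becomes $0$ or $1$. Thus $b(\tau)$ is feasible.

If $dn_d<\sqrt n$, the lengths equal the shares. The points of denominator $d$ are $n_d/d$ copies of a grid, so their discrepancy is at most $\sqrt n/d^2$.

Otherwise $|\ell_i-x_i|\le2/(dn_d)\le2/\sqrt n$. If each block used its first offset throughout, the points of denominator $d$ would form exactly the grid $\frac1{n_d}\mathbb Z$. Interpolation moves each point by at most $2/n_d$, so their discrepancy is at most $5$.

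The distinct denominators have sum at most $n$, so there are at most $\sqrt{2n}$ of them. Therefore

$$D\le(\pi^2/6+5\sqrt2)\sqrt n<9\sqrt n .$$

Lemma 3.4 with $\delta=2/\sqrt n$ gives the error bound. Each cycle cancellation makes another arc integral, so the construction takes polynomial time. ■

The proof applies unchanged to any unit-capacity network with a common sink. When all shares are equal, it gives $\delta\le2/n$ and $D\le5$, and hence error at most $8/n$. Any larger loss must come from sessions with different shares competing for positions in the ring.

## V. THE EXPONENT ONE HALF IS OPTIMAL

We build sessions that must pile up at an odd number of evenly spaced points if they are to be served fairly. Such piles cannot be divided equally between two semicircles, as padding requires.

*Construction:* Fix $h\ge1$ and put

$$R=10^{h+1}+1,\qquad d=2R^2+1,\qquad y_i=10^i\ \ (0\le i\le h),\qquad y_{h+1}=0 .$$

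For $1\le i\le h+1$, choose integers $k_i\in[R,2R)$ and $a_i$ with

$$y_i=1-a_iR+k_iy_{i-1}.\tag{3}$$

This is possible because $y_{i-1}$ is coprime to $R$. It gives $0\le a_i\le R$.

The wavelengths form a rooted tree whose root has level $h+1$. A wavelength of level $i\ge1$ has $k_i$ children of level $i-1$ and *owns* $2R+a_i$ sessions. A wavelength of level $0$ has no children and owns $2R$ sessions. Every session can use its owner. In addition, each child is assigned a distinct session owned by its parent. This session, its *link*, can also use the child.

Each session thus reaches at most two wavelengths. It may be realized as one convertible channel, or as one unconverted channel on each of these wavelengths. The proof applies to both realizations.

Let the link of a level-$i$ wavelength send flow $y_i/d$ to it. Let every session send the remainder of a supply $R/d$ to its owner. By (3), all wavelengths are saturated, so every fair share is $R/d$. If $s$ is the number of sessions, the number of wavelengths is $sR/d$. Hence $g=s/d$ is an integer. Counting by levels gives

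$$2R^{h+2}\le s\le(2R)^{h+3},\qquad g\ge100 .\tag{4}$$

An *exact arrangement* assigns each session a half-open arc $[w,w+R)$ on a circle of circumference $d$, so that the sessions covering any point can be matched to distinct wavelengths. The *phase* of a point is its value modulo $1$. The phase of a session is that of the ends of its arc.

*Lemma 5.1:* In every exact arrangement, at least $98\%$ of the sessions have the same phase. Moreover, any two points of equal phase are the starts of equally many arcs.

*Proof:* The total arc length is $d$ times the number of wavelengths. Every wavelength is therefore used at every point, and the number of covering arcs is constant. So as many arcs start at $w$ as at $w-R$. Since $\gcd(R,d)=1$, the second statement follows.

Fix a matching on each interval between consecutive arc ends. The *hole* $L_v$ of a wavelength $v$ is the set of points at which its link uses it. The root has an empty hole. The *tile* of a session is the set of points at which it uses its owner. It is the session's arc with the hole of its child, if any, removed. The hole $L_v$ and the tiles of the sessions owned by $v$ partition the circle. By (3) and induction, a hole at level $i$ has measure $y_i$.

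We prove the following by induction on the level of $v$.

(a) All sessions owned by $v$ have one phase, called the phase of $v$.

(b) If $v$ is not the root, $L_v$ is a disjoint union of arcs of integer length, called *bricks*. One brick has both ends in the phase of $v$.

(c) All but at most two children of $v$ have the phase of $v$.

A *gap* is a maximal arc that meets none of the arcs owned by $v$. Gaps lie in $L_v$, so the root has none. For any other $v$, the hole lies in the arc $I$ of its link. There is then at most one gap, since two gaps would enclose a whole arc of length $R$ strictly inside $I$. At level $0$ the owned arcs are disjoint and $L_v$ is this single gap, so (a)–(c) hold.

Let $v$ have level $i\ge1$, and put $y=y_{i-1}$, so that $R>10y$. Tiles are disjoint, so two owned arcs intersect in length at most $2y$. Their starts are therefore at least $R-2y$ apart. Only consecutive arcs intersect, and we call these intersections *overlaps*. The two overlaps of one arc are at positive distance from each other.

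Suppose $v$ is not the root. The arc $I$ meets at most three owned arcs, because $3(R-2y)\ge2R$. The part of $L_v$ inside these arcs has measure at most $3y$. Since $L_v$ has measure $10y$, there is a gap $J$ of length at least $7y$. Thus $I$ extends at most $R-7y$ beyond either end of $J$. It meets only the two owned arcs next to $J$, and it stays at distance at least $5y$ from every overlap.

Now let $v$ be any wavelength of level $i$, possibly the root. A brick of a child has length at most $y$. If it meets an overlap, it is therefore disjoint from $L_v$. Each of its points then belongs to another tile, so the brick lies entirely in that overlap. A brick that meets no overlap lies entirely in $L_v$. This can happen only for the two links next to $J$, and never at the root.

Each point of an overlap belongs to exactly one of the two tiles, and hence to exactly one child's hole. So every overlap is partitioned into bricks and has integer length. Going around the circle, starting from $J$ if it exists, proves (a).

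The ends of $J$ have the phase of $v$, so $J$ has integer length. The rest of $L_v$ consists of whole bricks, which proves (b). Finally, every brick in an overlap has its ends in the phase of $v$. Applying (b) to the children proves (c).

At each level, the fraction of wavelengths with the phase of the root is at least $(1-2/R)^h\ge1-2h/R>0.98$. Wavelengths of one level own equally many sessions, so the first statement follows. ■

**Theorem 5.2:** For every sufficiently large $n$, there is a request graph with $n$ sessions, each reaching at most two wavelengths, in which every ring has shortfall at least $n^{-1/2}\,2^{-O(\sqrt{\log n})}$.

*Proof:* Take the largest $h$ for which $s\le\sqrt n$, and pad the instance to $n$ sessions. By (4), $h=O(\sqrt{\log n})$, and increasing $h$ by one multiplies $s$ by at most $2^{O(h)}$. Thus $s\ge\sqrt n\,2^{-O(h)}$, while $d=2^{O(h)}$. It suffices to prove that every ring has shortfall $\delta\ge s/(10dn)$.

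Suppose not. Since $s^2\le n$, we have $s\delta d<1/10$. Place the ring evenly on a circle of circumference $d$, and let $w_i$ be the location of original session $i$.

For any $\tau$, the original sessions located in $(\tau-R+\delta d,\tau]$ can be matched. Indeed, put the pointer at the first position in this interval. Each of these sessions has lag less than $n(R/d-\delta)\le f_i$, so its visit is granted.

Call $\alpha\in[0,1)$ *clean* if no $w_i$ lies in $(\alpha,\alpha+\delta d]+\mathbb Z$. The values that are not clean have measure at most $s\delta d<1/10$. Choose a clean value in each tenth of $[0,1)$, and let $\Sigma$ consist of all their integer translates. Consecutive points of $\Sigma$ are less than $1/5$ apart. For $\tau\in\Sigma$, cleanness shows that the original sessions in $(\tau-R,\tau]$ can be matched.

Round each $w_i$ up to the nearest point $w_i'\in\Sigma$. For $\tau\in\Sigma$, the arc $[w_i',w_i'+R)$ contains $\tau$ exactly when $w_i\in(\tau-R,\tau]$, since $\tau-R$ is also in $\Sigma$. All arc ends lie in $\Sigma$. These arcs therefore form an exact arrangement.

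By Lemma 5.1, each phase $\alpha$ has a multiplicity $g_\alpha$. Before rounding, the sessions of this phase lay in the $d$ cells $(\alpha+j-1/5,\alpha+j]$, with $g_\alpha$ in each cell. The multiplicities sum to $g$, and some phase $\beta$ has $g_\beta\ge0.98g$.

Consider the semicircle starting at $\beta-1/4$. Since $d$ is odd, it contains $(d+1)/2$ cells of phase $\beta$, and its complement contains the other $(d-1)/2$. For any other phase $\alpha$, each semicircle contains at least $(d-1)/2$ whole cells. That phase therefore changes the difference between the semicircles by at most $g_\alpha$.

The difference is thus at least $0.96g$, and Lemma 3.5 gives

$$0.96g\le2\delta n+4<0.2g+4 .$$

This contradicts $g\ge100$. ■

Lemma 5.1 also shows that the unpadded instance has no ring of error zero, contrary to the conjecture of [7]. Such a ring would be an exact arrangement with at most $d$ sessions in each phase. That fact alone says little about fairness, since Section IV serves the unpadded instance with error at most $8/s$.

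## VI. SINGLE-CHANNEL SESSIONS WITHOUT CONVERSION

We return to the groups of the Example. Here the task is to give each group of size $\mu$ points about $1/\mu$ apart on the unit circle, while keeping the union evenly spread.

### A. Upper bound

*Construction:* Put $\delta=n^{-4/5}(\ln n)^{2/5}$. Place two groups in the same *band* if their sizes $\mu$ give the same value of $\lfloor1/(\delta\mu)\rfloor$. Sizes up to $\delta^{-1/2}$ account for at most $\delta^{-1/2}$ bands. Larger sizes have $1/\mu<\delta^{1/2}$ and account for at most $\delta^{-1/2}+1$ bands.

Consider a band of $c$ groups with sizes $\mu_j$, the smallest being $m$ and the largest $m+w$. If $w=0$, deal a grid of $cm$ points cyclically to the groups.

Otherwise put $a_j=(\mu_j-m)/w\in[0,1]$, and let $\bar a$ be their mean. Number the groups $0,\dots,c-1$ so that every initial sum of the $a_j-\bar a$ lies in $[-1,1]$. To do so, always choose a term of sign opposite to the running sum, or any term when that sum is zero.

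Form the $c\times w$ matrix whose row $j$ is constantly $a_j$. Knuth's two-way rounding theorem [14] states that reals listed in two orders can each be rounded up or down so that every initial sum, in both orders, changes by less than $1$. Apply it to the row-by-row and column-by-column orders. We obtain a $0/1$ matrix $\chi$ with three properties:

- Row $j$ has exactly $\mu_j-m$ ones.
- The number of ones in the first $e$ columns is within $1$ of $ec\bar a$.
- Within each column $e$, every initial sum of the $\chi_{je}-\bar a$ lies in $[-3,3]$.

Let $u_j$ be continuous and piecewise linear with $u_j(0)=j/c$. On $[e/w,(e+1)/w)$, for $0\le e<w$, give it slope $m+w\chi_{je}$. Extend it by $u_j(t+1)=u_j(t)+\mu_j$. Group $j$ receives the points $t$ at which $u_j(t)$ is an integer. Finally, rotate each band by an independent uniform random amount.

**Theorem 6.1:** Every instance with $n\ge2$ single-channel sessions and no conversion has a ring of error $O(n^{-4/5}\log^{2/5}n)$.

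*Proof:* Group $j$ has $\mu_j$ points per period. The distances between consecutive points lie between $1/(m+w)$ and $1/m$, and so are within $\delta$ of $1/\mu_j$.

We claim that each band has discrepancy $O(1)$. This is clear if $w=0$. Otherwise its counting function is $\sum_j\lfloor u_j(t)\rfloor$. By the second property, $\sum_ju_j(t)-t\sum_j\mu_j$ stays within $1$ of a constant. It remains to bound $\sum_j\psi(u_j(t))$, where $\psi(z)=z-\lfloor z\rfloor-1/2$.

Fix $t\in[e/w,(e+1)/w)$. Modulo $1$, the value $u_j(t)$ is $j/c+(m+w)t$ if $\chi_{je}=1$, and $j/c+mt$ otherwise. For any $\gamma$, the sequence $\psi(j/c+\gamma)$, $0\le j<c$, has total variation at most $2$. Its terms and its sum have absolute value at most $1/2$. Summation by parts and the third property give

$$\Big|\sum_j\chi_{je}\,\psi(j/c+\gamma)\Big|\le\tfrac12+3\left(2+\tfrac12\right)=8 .$$

The same bound holds with $1-\chi_{je}$ in place of $\chi_{je}$. This proves the claim.

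After rotation, a band with $s$ sessions has expected count $st$ in $[0,t)$, and its count deviates from this by $O(1)$. There are $O(\delta^{-1/2})$ independent bands. Apply Hoeffding's inequality at the $n$ values $t=k/n$, and use monotonicity between them. With positive probability the union has discrepancy

$$D=O\big(\delta^{-1/4}\sqrt{\ln n}\big)=O(\delta n).$$

By (1) and the Example, the sorted ring has error at most $\delta+D/n=O(\delta)$. ■

### B. Lower bound

*Construction:* Put $m=\lfloor(n/\ln n)^{2/5}\rfloor$. Take one group of each odd size in $[m,3m/2]$. There are $k\ge m/4-1$ groups, and for large $n$ they contain at most $m^2\le n$ sessions. Pad the instance to $n$ sessions.

**Theorem 6.2:** For all sufficiently large $n$, every ring of this instance has shortfall $\Omega(n^{-4/5}\log^{-1/5}n)$.

*Proof:* Let the shortfall be $\delta$. If $\delta>1/(100m^2\ln m)$ we are done, so assume otherwise. Place the ring evenly on the unit circle, and write $\mathrm e(z)=\exp(2\pi\mathrm i z)$.

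Write the successive locations of the group of size $\mu$ as $t_j=t_0+j/\mu+\eta_j$, with $\eta_0=\eta_\mu=0$. Every increment of $\eta$ is at least $-\delta$, and the increments sum to zero. Hence the total variation of $\eta$ is at most $2\mu\delta\le3m\delta$.

For a group size $\xi\in[m,3m/2]$, put $S_\mu(\xi)=\sum_{j=0}^{\mu-1}\mathrm e(\xi t_j)$. If $\mu=\xi$, then $|\xi\eta_j|\le4.5m^2\delta\le0.045$ for all $j$. Consequently $|S_\xi(\xi)|\ge0.9m$.

If $\mu\ne\xi$, put $\nu=\xi-\mu$ and $\omega=\mathrm e(\nu/\mu)$. Then $0<|\nu|\le\mu/2$, so $|1-\omega|\ge4|\nu|/\mu$. Cyclic summation by parts gives

$$|S_\mu(\xi)|=\Big|\sum_j\omega^j\,\mathrm e(\xi\eta_j)\Big|\le\frac{2\pi\xi\cdot3m\delta}{|1-\omega|}\le\frac{11m^3\delta}{|\nu|}.$$

The values $\nu$ are distinct nonzero even integers of absolute value at most $m/2$, so $\sum1/|\nu|\le\ln m$. The sum $S(\xi)=\sum_\mu S_\mu(\xi)$ over the original groups therefore satisfies

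$$|S(\xi)|\ge0.9m-0.11m>m/2 .$$

Let $F(t)$ be the number of original sessions in $[t,t+1/2)$ minus the number in $[t+1/2,t+1)$. Its Fourier coefficient at an odd integer $\xi$ has modulus $2|S(\xi)|/(\pi\xi)$. This exceeds $1/5$ for each of the $k$ group sizes. By Parseval's identity, $\max_t|F(t)|\ge\sqrt k/5$.

Lemma 3.5 now gives $2\delta n+4\ge\sqrt k/5$. Hence $\delta=\Omega(\sqrt m/n)=\Omega(n^{-4/5}\log^{-1/5}n)$. ■

## VII. CONCLUSIONS AND FUTURE WORK

For fixed requests and arbitrary conversion r, one ring with a uniformly rotating pointer gives a LEX allocation in every slot and long-run rates within $12/\sqrt n$ of the max-min fair shares. The exponent cannot be improved once a session may reach two wavelengths. For single-channel sessions without conversion, the exponent is $4/5$. The lower bounds concern this scheduler, and do not cover schedulers that change the ring or move the pointer unevenly.

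We have determined the exponents but not the lower-order factors. The exponent for single-channel sessions under ordered-interval conversion remains open. So does the extension of Theorem 4.1 from flow networks to arbitrary polymatroids, where the forest of Section IV is unavailable.
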